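# Optimizing in a Stochastically Changing Environment: The Dynamic Combinatorial Bandits Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Slivkins and Upfal considered a player who picks one of $k$ arms per round, while the expected rewards follow independent random walks with step $1/n$. They showed that the player can stay within $\tilde O(k/n)$ per round of the currently best arm. We prove the same bound for a player who picks a *set* of arms from an arbitrary family, such as the paths or matchings of a graph, and competes with the currently best set. The hidden factor is $O(\log^3 n)$, whatever the number and size of the feasible sets. The bound is optimal up to this factor, and the algorithm calls an offline optimizer once per round.

For Gaussian drift and noise we prove more. *Any* offline algorithm, with no assumption of optimality, stability or monotonicity, can be turned into a bandit algorithm that earns what the offline algorithm would earn on the true current means, less $O(k\log n/n)$. For sets of size at most $m$, where $m\ge k/n^2$, the loss is $\tilde O(\sqrt{km}/n)$. This is also optimal when the feasible family may vary at random between rounds.

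The main idea is to invent the observations that would be too expensive to collect, so that the input of the offline algorithm always has exactly the stationary distribution. The cost of the invented data then telescopes, separately for each arm.

## 1 Introduction

The dynamic multi-armed bandit problem of Slivkins and Upfal [17, 18] asks how much a learner must keep paying in order to follow an environment that never stops changing. The motivation comes from online optimization: routing under drifting delays, choosing products to display, matching advertisements to pages. For $k$ independent arms with rate of change $1/n$ and noisy rewards, a cost of $\tilde O(k/n)$ per round suffices.

In these applications, however, a decision is rarely a single arm. The quantities that drift belong to links, products or advertisement–page pairs, and a decision combines many of them. There are exponentially many decisions, and their rewards are dependent. We ask whether the cost of adaptation remains about $1/n$ *per drifting quantity*, however large the system is and whatever constraints tie it together.

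Earlier work does not answer this. Combinatorial bandits are well understood with fixed means [7, 8, 12] and against the best fixed set [1]. Restarting the algorithm of [1] every $T$ rounds, in the manner of [17, Theorem 3.2], balances $k/\sqrt T$ against $kT/n^2$ and gives only $kn^{-2/3}$. The gap-free bounds for variation budgets [2, 6] scale as $n^{-1/3}$ here. Min and Russo [15] give general information-theoretic bounds that cover combinatorial problems, with a square-root dependence on an information rate. Autoregressive arms are studied in [5, 13], with one arm played per round. For correlated Gaussian arms [3], the recent bound in [14] is $\tilde O(n^{-1/2})$ in our notation. We know of no earlier bound of order $k/n$ for general families, even with unlimited computation.

A second difficulty is that the offline problem may be intractable. The usual remedy is to compete with a fixed fraction of the optimum [7, 11], which gives away whatever a good heuristic earns above its worst-case guarantee. We compete with the offline algorithm itself.

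### 1.1 Basic Definitions

**Definition 1.1.** There are $k$ arms. The expected reward of arm $i$ is a stationary process $X^{(i)}_t$ with a known integer parameter $n_i\ge2$, and these processes are independent. Put $\sigma_i=1/n_i$.

- In the *random walk model* [17], $X^{(i)}_t\in\{0,\sigma_i,\dots,1\}$ moves by $\pm\sigma_i$ with equal probabilities, and a move out of $[0,1]$ is cancelled. Rewards lie in $[0,1]$ and have mean $X^{(i)}_t$. Their distributions are otherwise arbitrary and unknown.
- In the *Gaussian model*, $X^{(i)}_{t+1}=\rho_iX^{(i)}_t+\sigma_i\zeta^{(i)}_t$, where $\rho_i=\sqrt{1-\sigma_i^2}$ and the $\zeta$'s are independent standard normals. The reward is $X^{(i)}_t$ plus standard normal noise.

Given the processes, all rewards are independent.

In round $t$ the player sees a *context* $\omega_t$. Contexts are i.i.d. and independent of the arms. The player picks a set $S_t$ from a nonempty family $\mathcal F(\omega_t)$ of subsets of $[k]$, then collects and observes the reward of each arm in $S_t$. The basic case is a fixed family, and the family of singletons gives the problem of [17].

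**Definition 1.2.** An *offline algorithm* is a measurable map $\mathcal O(x,\omega)\in\mathcal F(\omega)$, where $x$ is a vector of means. Its random coins, if any, are part of $\omega$. It is *exact* if it maximizes $\sum_{i\in S}x_i$. It is *monotone* if $\Pr_\omega[i\in\mathcal O(x,\omega)]$ is nondecreasing in $x_i$ for each $i$. The *average regret* with respect to $\mathcal O$ is

$$\overline R(T)=\frac1T\sum_{t=1}^TE\Big[\sum_{i\in\mathcal O(X_t,\omega_t)}X^{(i)}_t-\sum_{i\in S_t}X^{(i)}_t\Big].$$

Every exact algorithm is monotone. For an exact algorithm, $\overline R$ is the expected average strong regret of [17].

Let $n_{\rm av}^{-2}=\frac1k\sum_in_i^{-2}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.2 Main Results and Techniques

In the random walk model, for every feasible family and every monotone offline algorithm, Theorem 3.1 gives the steady-state bound

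$$\overline R\le O\big(k\,n_{\rm av}^{-1}\log^3n_{\rm av}\big).$$

No relation between $k$ and $n_{\rm av}$ is assumed. In the Gaussian model, for every offline algorithm, Theorem 2.1 gives

$$\overline R\le O\big(k\,n_{\rm av}^{-1}\log n_{\rm av}\big).$$

If moreover all $n_i=n$ and the sets have size at most $m$, where $k/n^2\le m\le k$, it gives

$$\overline R\le O\big(\sqrt{km}\;n^{-1}\log^{3/2}n\big).$$

Theorem 4.1 shows that none of these can be improved in general, apart from the logarithms.

Our algorithms refine their knowledge of the arms through a sequence of scales, returning to fine scales more often than to coarse ones. At each scale they run $\mathcal O$ on posterior samples. Some arms are then played too rarely to be refined. Leaving them unrefined would make the uncertainty about each arm depend on the values of all the others, and this dependence is the obstacle to a bound that is linear in $k$. We remove it by giving such arms *synthetic* data with exactly the right distribution.

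Suppose an arm is played with probability $q$, so that it receives synthetic data with some probability $\phi(q)$. The resulting loss is proportional to $\phi(q)$ times the derivative of $q$ in the arm's own estimate. This product is the derivative of a small bounded function, so it nearly cancels when averaged over the stationary distribution. The structure of $\mathcal F$ plays no role.

Several ingredients have precedents. The observation that a stale optimum loses value only at rate $k/n^2$ is from [17, Lemma 2.2]. Posterior sampling is due to Thompson [19], and was analyzed for static combinatorial problems in [20]. Generated data are used for exploration, with other aims, in [4, 16]. Preserving the input distribution of a black-box algorithm is the device of Hartline and Lucier [10]. Our sequence of Gaussian refinements is a simple discrete form of stochastic localization [9].

### 1.3 Extensions and Further Work

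**Side payoffs and constraints:** In every round, $(S_t,\omega_t)$ has exactly the law of $(\mathcal O(X_t,\omega_t),\omega_t)$. Hence an arbitrary known integrable payoff $f(S,\omega)$ can be added without changing the regret. Any budget or quota that $\mathcal O$ meets in expectation is also met by our algorithms.

**Running time:** Apart from one call to $\mathcal O$ per round, all computation is done separately for each arm. It consists of scalar Gaussian updates in Section 2, and of filtering on $n_i+1$ states and rejection sampling in Section 3.

**Further work:** We do not know whether the logarithms are necessary, or whether monotonicity can be dropped in the random walk model. For noiseless rewards and singletons, the better rate $\tilde O(k/n^2)$ is attainable [18]. We have not extended that rate to general families.

## 2 Gaussian Case: Arbitrary Offline Algorithms

Let $\pi_i=\Pr[i\in\mathcal O(X_t,\omega_t)]$ and $\psi(p)=p\sqrt{2\ln(e/p)}$. The function $\psi$ is increasing and concave on $[0,1]$. Jensen's inequality, applied to $e^{\lambda Z}$, gives

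$$|E[ZG]|\le\psi(E[G])\quad\text{for standard normal }Z\text{ and any random }G\in[0,1].\tag{1}$$

**Theorem 2.1.** *Consider the Gaussian model, any offline algorithm, and any $N=2^L\ge2$. For every multiple $T$ of $N(2N-1)$, Algorithm 2.2 satisfies*

$$\overline R(T)\le O(\log N)\Big(\frac kN+N\sum_i\psi(\pi_i)\,n_i^{-2}\Big).$$

The first Gaussian bound of Section 1.2 follows with $N\asymp n_{\rm av}$. The second follows with $N\asymp n\sqrt{k/m}$, since $\sum_i\psi(\pi_i)\le k\psi(m/k)$.

**The schedule.** Both of our algorithms work in *epochs*, and forget everything between epochs. An epoch consists of $2N-1$ *phases* of $N$ rounds each. The phases are the nodes of a complete binary tree with depths $0,\dots,L$, executed in preorder. Each internal phase produces a *record* for each arm, and a phase uses only the records of its ancestors. Write $w\prec u$ if $w$ is a proper ancestor of $u$.

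Let $e_u$ be the last round of phase $u$. Let $\Lambda_u$ be the set of rounds in the leaf phases of its subtree. Each round $s$ has a *target* $t\ge s$. In a leaf phase, $t=s$. In an internal phase $u$, the target is drawn uniformly from $\Lambda_u$, afresh in every round. We use two properties:

- **(S1)** Depth $\ell$ contains at most a fraction $2^\ell/N$ of the rounds.
- **(S2)** Fix a phase $w$ and a depth in its subtree. The target of a uniformly random round at that depth of the subtree is uniform on $\Lambda_w$.

We usually omit the index $i$ from quantities that belong to one arm. Let $c$ be the least power of two that is at least $\max(1,N^2\sigma^2)$, and let $r_\ell=\max(1,2^\ell/c)$. A subtree rooted at depth $\ell$ lasts at most $2N^22^{-\ell}$ rounds, so any two of its rounds satisfy

$$\sigma^2|t-s|\le2c\,2^{-\ell}.\tag{2}$$

**The records.** The record of an arm at phase $u$ will be a normal variable $\xi_u$ with mean zero and deterministic variance $\delta_u$. Define

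$$M_u(t)=\sum_{w\prec u}\rho^{t-e_w}\xi_w,\qquad v_u(t)=1-\sum_{w\prec u}\rho^{2(t-e_w)}\delta_w.$$

An internal phase $u$ at depth $\ell$ is *active* for the arm if $r_\ell\ge8$. In that case put $\delta_u=v_u(e_u)-2/r_\ell$. Otherwise put $\delta_u=0$ and $\xi_u=0$.

If $u'$ is a child of an active phase at depth $\ell$, then (2) gives

$$2/r_\ell\le v_{u'}(t)\le4/r_\ell\le1/2\tag{3}$$

throughout its subtree. Hence $\delta_u>0$ at every active phase. It also follows that, for every phase $u$ at depth $\ell$ and every $t$ in its subtree,

$$v_u(t)\le8c\,2^{-\ell}.\tag{4}$$

**Algorithm 2.2.** *In round $s$ of phase $u$, with target $t$, form for each arm the input $Y=M_u(t)+\sqrt{v_u(t)}\,Z$, where $Z$ is a fresh standard normal. Play the output of $\mathcal O$ on these inputs and $\omega_s$. If $u$ is internal, independently mark the play of each chosen arm with probability $\rho^{t-e_u}$.*

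*At the end of a phase $u$ at depth $\ell$, treat each arm for which $u$ is active as follows.*

1. *If it has fewer than $r_\ell$ marked plays, draw a* synthetic *record $\xi_u\sim\mathcal N(0,\delta_u)$.*
2. *Otherwise, average the rewards of its first $r_\ell$ marked plays and form a* genuine *record by (5) below.*

Let $\mathcal G_u$ be the information consisting of the contexts, targets, inputs, marks and records of all arms in the proper ancestors of $u$. It does not include raw rewards. Let $\mathcal G_u^+$ also include the contexts, targets, inputs and marks of $u$ itself.

Let $\bar r$ be the average reward in step 2. Define

$$I=E[X_{e_u}\mid\mathcal G_u^+,\bar r]-E[X_{e_u}\mid\mathcal G_u^+],\qquad\alpha=\delta_u/\operatorname{Var}(I\mid\mathcal G_u^+).$$

With a fresh standard normal $Z'$, the genuine record is

$$\xi_u=\alpha I+\sqrt{\delta_u(1-\alpha)}\,Z'.\tag{5}$$

**Claim 2.3.** *The algorithm is well defined, and:*

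*(a) Given $\mathcal G_u^+$, the records at $u$ are independent across arms, with laws $\mathcal N(0,\delta_u)$.*

*(b) Given $\mathcal G_u$, the arms are independent Gaussian processes whose covariances are dominated by the prior covariances. For $t$ in the subtree of $u$,*

$$E[X_t\mid\mathcal G_u]=\sum_{\text{genuine }w\prec u}\rho^{t-e_w}\xi_w,\qquad\operatorname{Var}(X_t\mid\mathcal G_u)=1-\sum_{\text{genuine }w\prec u}\rho^{2(t-e_w)}\delta_w.$$

**Proof.** We use induction on the depth. Part (b) holds at the root. Suppose it holds at $u$, at depth $\ell<L$. Passing to $\mathcal G_u^+$ adds only independent randomness, so the conditional law of the arms is unchanged.

For an arm in step 2, the conditional variance of $X_{e_u}$ is at least $v_u(e_u)$. After observing $\bar r$ it is at most

$$\operatorname{Var}(X_{e_u}-\bar r\mid\mathcal G_u^+)\le1/r_\ell+2(1-\rho^N)\le1/r_\ell+2N\sigma^2\le2/r_\ell,$$

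where the last step uses $2^\ell\le N/2$. Thus $I$ has conditional variance at least $\delta_u$, and $\alpha\le1$.

By (5), the conditional variance of $\xi_u$ and its conditional covariance with $X_{e_u}$ both equal $\delta_u$. Conditioning on $\xi_u$ therefore adds $\xi_u$ to the mean of $X_{e_u}$ and subtracts $\delta_u$ from its variance. A synthetic record changes neither. Each update involves only one arm. This proves (a) at $u$ and (b) at its children. □

In particular, for each target the input vector is standard normal, just as $X_s$ is. Let $a$ indicate that the arm is played in round $s$. The regret of the round is then the sum over arms of

$$E[a\,(Y-X_s)].\tag{6}$$

The heart of the proof is that synthetic records contribute little to (6).

**Lemma 2.4.** *Let $w$ be active for the arm, at depth $j$. Let $s$ be a uniformly random round at a fixed depth $\ell>j$ in the subtree of $w$, with target $t$. Put*

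$$\beta_w=E\big[a\,\rho^{t-e_w}\xi_w\,\mathbf 1\{\xi_w\text{ is synthetic}\}\big].$$

*Then $\beta_w\le8/N$ if $r_j>8$, and $\beta_w\le8\sqrt{2\ln(eN)}/N$ if $r_j=8$.*

**Proof of Theorem 2.1:** Consider a round $s$ of a phase $u$ at depth $\ell$, and condition on its target $t$. Given $\mathcal G_u$, the play is independent of the arms. By Claim 2.3(b), the quantity (6) equals

$$E\big[a\sqrt{v_u(t)}Z\big]+E[a(X_t-X_s)]+\sum_{w\prec u}E\big[a\,\rho^{t-e_w}\xi_w\mathbf 1\{\xi_w\text{ is synthetic}\}\big].$$

The conditional mean of $\sqrt{v_u(t)}Z$ given the entire input vector is $v_u(t)Y$. So the first term is at most $v_u(t)\psi(\pi_i)$, by (1). The second term is

$$(\rho^{t-s}-1)E[aX_s]\le\sigma^2(t-s)\psi(\pi_i).$$

By (2) and (4), these two terms total at most $10c\,2^{-\ell}\psi(\pi_i)$. By (S1), their average over an epoch is at most $10(L+1)c\,\psi(\pi_i)/N$.

By Lemma 2.4, the average of the last sum is $O(L/N)$, because at most one depth has $r_j=8$. Now sum over the arms, using $c\le2(1+N^2\sigma^2)$ and $\psi\le\sqrt2$. □

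**Proof of Lemma 2.4:** In this proof we restore the index $i$. Let $M$ and $\xi$ be the vectors $M_w(e_w)$ and $\xi_w$ over all arms.

Condition on $\mathcal G_w^+$, $\xi$ and $t$. By Claim 2.3(a), the inputs in round $s$ are independent normals. The input of arm $h$ has mean $\rho_h^{t-e_w}(M_h+\xi_h)$, and its variance depends only on $h$, $w$ and $t$. By (S2), therefore,

$$E[a\,\rho_i^{t-e_w}\mid\mathcal G_w^+,\xi]=G(M+\xi)$$

for a deterministic function $G$ with values in $[0,1]$. Put $q(x)=E[G(x+\xi)]$. This function is smooth in $x_i$, with bounded derivative, because $\delta_w>0$.

After averaging over $\xi$, the target and inputs of round $s$ have the same law given $\mathcal G_w$ as those of a round of $w$ itself. So each round of $w$ independently yields a marked play of arm $i$ with probability $q(M)$. The record is thus synthetic with conditional probability $\phi(q(M))$, where

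$$\phi(p)=\Pr[\operatorname{Bin}(N,p)<r_j].$$

Whether it is synthetic is determined by $\mathcal G_w^+$, and $\xi$ is independent of $\mathcal G_w^+$. Hence

$$\beta_w=E\Big[\phi(q(M))\;E[\xi_iG(M+\xi)\mid M]\Big].\tag{7}$$

Let $\Phi(p)=\int_0^p\phi$. A binomial variable with a uniformly random parameter is uniform on $\{0,\dots,N\}$. So $0\le\Phi\le\Phi(1)=r_j/(N+1)$.

Suppose $r_j>8$. The parent of $w$ is then active, so by (3) the normal variable $M_i$ has variance $V\ge1/2$. It is independent of the other coordinates of $M$. We apply Gaussian integration by parts to (7), first in $\xi_i$ and then in $M_i$:

$$\beta_w=\delta_wE[\phi(q)\,\partial_iq]=\delta_wE[\partial_i\Phi(q)]=\frac{\delta_w}VE[M_i\,\Phi(q)]\le\frac{\delta_w\Phi(1)}{\sqrt{2\pi V}}\le\frac8N.$$

Here $q$ is evaluated at $M$, and the last step uses $\delta_w\le8/r_j$ from (4).

Suppose $r_j=8$. By (1) and (7), $\beta_w\le\sup_p\phi(p)\psi(p)$. For $p\le1/N$ the product is at most $\psi(1/N)$. For $p>1/N$, use $p\phi(p)\le\Phi(p)\le8/N$, which holds because $\phi$ is decreasing. □

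## 3 Random Walks with General Rewards

**Theorem 3.1.** *Consider the random walk model, any monotone offline algorithm, and any $N=2^L\ge2$. For every multiple $T$ of $N(2N-1)$, Algorithm 3.2 satisfies*

$$\overline R(T)\le O(\log^3N)\Big(\frac kN+N\sum_in_i^{-2}\Big).$$

Taking $N\asymp n_{\rm av}$ gives the bound in Section 1.2. If $\mathcal O$ is exact, every round has nonnegative regret, so the bound holds for all $T\ge2N^2$.

We keep the schedule, the targets, and the numbers $c$ and $r_j$. There is one new difficulty. The law of an arm's observations depends on when it is played, and we can no longer remove this dependence by adjusting a variance. We will show that the dependence is slight, and remove it by rejection.

We convert a reward $R$ into a bit that equals 1 with probability $1/4+R/2$. Given the walk, a bit taken in round $s$ has mean $1/4+X_s/2$, whatever the reward distribution.

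Fix a path $u_0,u_1,\dots$ from the root, and divide each internal phase $u_j$ into $r_j$ equal *windows*. A *timetable* $\tau$ names one round in each window. Let $P_\tau$ be the joint law of the stationary walk and the strings $\xi_0,\xi_1,\dots$ of bits taken at these rounds, one string per phase. The *ideal law* $P_*$ is the one whose timetable names the last round of each window.

**Algorithm 3.2.** *At the root, every arm is* live. *In each round of $u_j$, with target $t$, draw independently for each arm an input $Y$ from $P_*(X_t\in\cdot\mid\xi_{<j})$. Play the output of $\mathcal O$.*

*At the end of an internal phase $u_j$, treat each arm as follows, with $Q_*=P_*(\xi_j\in\cdot\mid\xi_{<j})$.*

1. *If the arm is not live, draw $\xi_j$ from $Q_*$. Do the same if it is live but* starved, *meaning that it was not played in some window.*
2. *Otherwise, extend its timetable $\tau$ by choosing uniformly one of its plays in each window. Let $b$ be the resulting bits, and let $Q=P_\tau(\xi_j\in\cdot\mid\xi_{<j})$. With probability $\min(1,Q_*(b)/Q(b))$,* accept *and set $\xi_j=b$. Otherwise* reject, *and draw $\xi_j$ from the law proportional to $(Q_*-Q)^+$.*

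*The arm is live at the children of $u_j$ if and only if it accepted.*

Let $\mathcal G_j$ consist of the contexts, targets, inputs, timetables, strings $b$, acceptance decisions and records from $u_0,\dots,u_{j-1}$. Let $\mathcal G_j^+$ also include the contexts, targets, inputs and timetable choices of $u_j$. Let $P_U$ be the joint law of a uniformly random timetable $\tau$ and a sample from $P_\tau$.

**Claim 3.3.** *(a) Given $\mathcal G_j^+$, the records at $u_j$ are independent across arms, with laws $Q_*$. Consequently, for each target $t$, the records on the path together with the input $Y$ are independent across arms, and are distributed as the strings together with $X_t$ under $P_*$.*

*(b) Restricted to the event that the arm is live at $u_j$, the law of its walk, timetable and records so far is dominated, as a measure, by $P_U$. On the event that it is live and not starved at $u_j$, the same holds with the timetable and string $b$ of $u_j$ included.*

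**Proof.** Every choice on the path depends only on data already seen on the path and on fresh randomness. So, given $\mathcal G_j^+$, the walks are independent, and each has the posterior determined by its own observed bits and their rounds. In step 2, the string $b$ therefore has law $Q$, and $\xi_j$ has law $\min(Q,Q_*)+(Q_*-Q)^+=Q_*$. This gives (a).

Given $\mathcal G_j$ and the walks, the plays in the internal phase $u_j$ are i.i.d. over rounds. If the arm is not starved, its chosen rounds are thus independent and uniform in their windows. Its bits are then generated as under $P_U$. Starvation and rejection only remove mass, so (b) follows by induction. □

By part (a), the regret of a round is again the sum of (6) over the arms.

For $j\ge1$, let $\bar\xi$ be the average of the bits in $\xi_{j-1}$, and let $z_j$ be the point of $[0,1]$ nearest to $2\bar\xi-1/2$. Let $z_0=1/2$. Put

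$$y_j=\min\big(1,\sqrt{C_0Lc\,2^{-j}}\big),\qquad\eta=N^{-2}.$$

For a large enough absolute constant $C_0$, we have $y_j\ge\sigma$ and

$$P_\tau(|X_t-z_j|>y_j)\le\eta\quad\text{for all }\tau\text{ and all }t\in\Lambda_{u_j}.\tag{8}$$

This is a standard tail estimate; see Appendix A.

The next lemma takes the place of integration by parts.

**Lemma 3.4.** *Let $\alpha_t:\mathbb R\to[0,1]$ be nondecreasing for each $t\in\Lambda_{u_j}$. With averages taken over these $t$, define*

$$q=\operatorname{avg}_tE_*[\alpha_t(X_t)\mid\xi_{<j}],\qquad\Gamma=\operatorname{avg}_t\operatorname{Cov}_*(\alpha_t(X_t),X_t\mid\xi_{<j}).$$

*Then $0\le\Gamma\le1$, and $E_*[\Gamma\,\mathbf 1\{q\le p\}]\le15\,p\,y_j^2+3\eta$ for every $p>0$.*

**Proof.** Write $y,z$ for $y_j,z_j$. Put

$$\bar\alpha=\operatorname{avg}_t\alpha_t,\qquad\epsilon=\operatorname{avg}_tP_*(|X_t-z|>y\mid\xi_{<j}),$$

so that $E_*\epsilon\le\eta$. Each covariance equals $\frac12E[(\alpha_t(X)-\alpha_t(X'))(X-X')]$, for two conditionally independent copies $X,X'$ of $X_t$. This gives $0\le\Gamma\le1$ and

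$$\Gamma\le y\min\{2q,\ \bar\alpha(z+y)-\bar\alpha(z-y)\}+\epsilon.$$

We also have $\bar\alpha(z-y)\le q+\epsilon$.

Let $g=\min(\bar\alpha,3p)$. When $q\le p$, the minimum above is at most $g(z+y)-g(z-y)+\epsilon$. This is clear if $\bar\alpha(z+y)\le3p$, and otherwise it holds because $g(z+y)-g(z-y)\ge2p-\epsilon$.

Finally, by (8), for any fixed $t\in\Lambda_{u_j}$,

$$E_*[g(z+y)-g(z-y)]\le E[g(X_t+2y)-g(X_t-2y)]+\eta\le5y\cdot3p+\eta.$$

The last step holds because $g$ increases by at most $3p$ in total, while the uniform variable $X_t$ lies in a given interval of length $4y$ with probability at most $5y$. Combining the estimates proves the lemma. □

A change of timetable has an effect that is quadratic in $\sigma$. The proof is in Appendix A.

**Lemma 3.5.** *Let $G(\xi,x)$ depend on at most $d$ bits, all from phases that end before round $t$. Suppose that $|G|\le y$ and that $G$ is 1-Lipschitz in $x$. Then for every timetable $\tau$,*

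$$|E_\tau G(\xi,X_t)-E_*G(\xi,X_t)|\le NL\sigma^2(1+4y\sqrt d).$$

The records at depths up to $j$ contain $d\le L+2^{j+1}/c$ bits, so $y_j\sqrt d=O(\sqrt L)$. For functions of these records bounded by $2y_j$, the bound in Lemma 3.5 is therefore at most some

$$\Delta=O(N\sigma^2L^{3/2}).$$

**Proof of Theorem 3.1:** Fix an arm and a round $s$ of $u_\ell$, with target $t$.

A step of the walk has positive conditional mean only at $0$, where that mean is $\sigma/2$. The walk is at $0$ with probability less than $\sigma$. So by (2),

$$E[a(X_t-X_s)]\le\sigma^2(t-s)/2\le c\,2^{-\ell}.\tag{9}$$

For $j<\ell$, let $A_j$ be the event that the arm is live and starved at $u_j$, and let $B_j$ be the event that it rejects at $u_j$. Let $A_\ell$ be the event that it is live at $u_\ell$. These events partition the probability space. With $\mu_j=E_*[X_t\mid\xi_{<j}]$,

$$E[a(Y-X_t)]=\sum_{j\le\ell}E[a(Y-\mu_j);A_j]+\sum_{j\le\ell}E[a(\mu_j-X_t);A_j]+\sum_{j<\ell}E[a(Y-X_t);B_j].\tag{10}$$

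*The first sum.* Let $\alpha_t(x)$ be the probability that $\mathcal O$ picks our arm when its input is $x$ and each other input is drawn from that arm's law $P_*(X_t\in\cdot\mid\xi_{<j})$. This function is nondecreasing because $\mathcal O$ is monotone. Extend it monotonically to $\mathbb R$. It depends only on the other arms' records, which are independent of ours by Claim 3.3(a). So Lemma 3.4 applies conditionally on those records.

Average the $j$-th term over the rounds at depth $\ell$ in the subtree of $u_j$. By (S2) and Claim 3.3(a), the result is $E[\Gamma;A_j]$.

For $j=\ell$, Lemma 3.4 with $p=1$ bounds this by $15y_\ell^2+3\eta$.

For $j<\ell$, given $\mathcal G_j$, each round of $u_j$ plays the arm independently with probability $q$. Put $p=3r_j\ln N/N$. When $q>p$, starvation has conditional probability at most $r_je^{-qN/r_j}\le\eta$. Since $r_jy_j^2=O(L)$,

$$E[\Gamma;A_j]\le15\,p\,y_j^2+4\eta=O(L^2/N).$$

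Averaged over the rounds at depth $\ell$, the first sum is thus at most $O(y_\ell^2+L^3/N)$.

*The second sum.* On $A_j$, no bits of the arm are taken in $u_j,\dots,u_{\ell-1}$. So on this event $E[X_t\mid\mathcal G_\ell]=\hat\mu_j$, where $\hat\mu_j=E_\tau[X_t\mid\xi_{<j}]$ and $\tau$ is the actual timetable. Given $\mathcal G_\ell$, the play is independent of the walk. The $j$-th term is therefore at most

$$E\big[|\mu_j-\hat\mu_j|;\ \text{live at }u_j\big].$$

Let $\chi$ be $X_t$ clipped to $[z_j-y_j,z_j+y_j]$, and let $\tilde\mu=E_*[\chi\mid\xi_{<j}]$. Claim 3.3(a) and (8) give $E|\mu_j-\tilde\mu|\le\eta$.

Now fix $\tau$, and put $G=\operatorname{sign}(\hat\mu_j-\tilde\mu)\,(\chi-\tilde\mu)$. This function of $(\xi_{<j},X_t)$ is bounded by $2y_j$, is 1-Lipschitz in $X_t$, and has $E_*G=0$. By (8) and Lemma 3.5,

$$E_\tau|\hat\mu_j-\tilde\mu|\le E_\tau G+\eta\le\Delta+\eta.$$

By Claim 3.3(b), the $j$-th term is at most $\Delta+2\eta$.

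*The third sum.* By (8) and both parts of Claim 3.3, the part of $B_j$ on which $Y$ or $X_t$ is farther than $y_j$ from $z_j$ has probability at most $2\eta$. So the $j$-th term is at most $2y_j\Pr[B_j]+2\eta$.

By Claim 3.3(b), $\Pr[B_j]\le E_U\|Q-Q_*\|_{\rm TV}$. For fixed $\tau$, let $D_\tau$ be the total variation distance between the laws of $\xi_{\le j}$ under $P_\tau$ and $P_*$. The expected distance between two conditional laws is at most the distance between the joint laws plus the distance between the marginals. Hence

$$E_\tau\|Q-Q_*\|_{\rm TV}\le2D_\tau.$$

Lemma 3.5, applied to $y_j$ times the indicator of a set of strings, gives $y_jD_\tau\le\Delta$. So the $j$-th term is at most $4\Delta+2\eta$.

Combining (9) and (10), the arm's average regret over the rounds at depth $\ell$ is at most

$$O\big(Lc\,2^{-\ell}+L^3/N+N\sigma^2L^{5/2}\big).$$

Average over depths using (S1), and recall that $c\le2(1+N^2\sigma^2)$. The result is $O(L^3)(1/N+N\sigma^2)$. Summing over the arms proves the theorem. □

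## 4 Lower Bounds

**Theorem 4.1.** *Let all $n_i=n$, and let $\mathcal O$ be exact. Every bandit algorithm has the following expected regret.*

*(a) In the random walk model with Bernoulli rewards, suppose the arms form $k/2$ pairs and one arm must be chosen from each pair. For $n$ above an absolute constant, every round $t>n$ has regret $\Omega(k/n)$.*

*(b) In the Gaussian model with any fixed family $\mathcal F$, every round has regret at least $W/(2n)$, where $W=E\max_{S\in\mathcal F}\sum_{i\in S}X^{(i)}_t$.*

*(c) In the Gaussian model, suppose that each round offers a uniformly random set of $m$ arms, any subset of which may be played. Every round has regret at least $\frac1{12}\min(m,\sqrt{km}/n)$.*

*Remark.* Part (a) is routing along a chain of doubled links. By (b), Algorithm 2.2 with an exact optimizer is within $O(\log n)$ of the optimal regret on *every* family with $W=\Omega(k)$. The matchings of any bounded-degree graph with $k$ edges form such a family.

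**Proof.** (a) It suffices to treat one pair, and we may show the player both of its rewards in every round. Let $h=\lfloor n/100\rfloor$, and reveal both means at time $t-h$. With probability $\Omega(\sqrt h/n)$, they lie in $[1/3,2/3]$ and differ by at most $\sqrt h/n$. Condition on such values. Neither walk can reach the boundary by time $t$.

Compare with an experiment in which the walks move as usual, but rewards are drawn from the means at time $t-h$. The relative entropy of the true experiment with respect to this one is at most

$$2\sum_{s<h}\frac92\cdot\frac s{n^2}\le\frac{9h^2}{2n^2}.$$

By Pinsker's inequality, their total variation distance is at most $0.015$.

In the second experiment, the choice at time $t$ is independent of the walks' displacements. By the central limit theorem, the unchosen arm's displacement exceeds the chosen arm's by at least $2\sqrt h/n$ with probability at least $0.07$. In the true experiment this has probability at least $0.05$, and it causes regret at least $\sqrt h/n$. So the pair has regret $\Omega(h/n^2)=\Omega(1/n)$.

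(b) and (c). Suppose an arm is observed in each round independently with probability $p$. Let $v_t$ be the variance of $X_t$ given the earlier observations. Then

$$1/v_{t+1}=f\big(1/v_t+\mathbf 1\{\text{observed at }t\}\big),\qquad f(x)=\frac x{\rho^2+\sigma^2x}.$$

The function $f$ is increasing and concave. By induction, $E[1/v_t]\le x_p$, where $x_p\ge1$ solves $x=f(x+p)$, that is, $\sigma^2x(x-1+p)=p$. Thus $E[v_t]\ge1/x_p$. Note that $x_1=n$ and $x_p\le1+n\sqrt p$.

For (b), show the player all rewards, so that $p=1$. The vector of posterior means has law $\mathcal N(0,(1-v_t)I)$, with $v_t\ge1/n$. The expected reward is at most $\sqrt{1-1/n}\;W\le W-W/(2n)$.

For (c), show the player the rewards of all offered arms, so that $p=m/k$. The current offer is independent of $v_t$. From an offered arm, $\mathcal O$ earns $1/\sqrt{2\pi}$ in expectation, and the player earns at most $E\sqrt{(1-v_t)/(2\pi)}$. The regret is therefore at least

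$$\frac{m\,E[v_t]}{2\sqrt{2\pi}}\ge\frac m{6(1+n\sqrt{m/k})}\ge\frac1{12}\min\big(m,\sqrt{km}/n\big).\qquad\square$$

## References

[1] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

[2] O. Besbes, Y. Gur, and A. Zeevi. Optimal exploration–exploitation in a multi-armed bandit problem with non-stationary rewards. *Stochastic Systems*, 9(4):319–337, 2019.

[3] I. Bogunovic, J. Scarlett, and V. Cevher. Time-varying Gaussian process bandit optimization. In *AISTATS*, 2016.

[4] T. Cai, H. Namkoong, D. Russo, and K. W. Zhang. Active exploration via autoregressive generation of missing data. arXiv preprint, 2024.

[5] Q. Chen, N. Golrezaei, and D. Bouneffouf. Non-stationary bandits with auto-regressive temporal dependency. In *NeurIPS*, 2023.

[6] W. Chen, L. Wang, H. Zhao, and K. Zheng. Combinatorial semi-bandit in the non-stationary environment. In *UAI*, 2021.

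[7] W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. In *ICML*, 2013.

[8] R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. In *NIPS*, 2016.

[9] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[10] J. D. Hartline and B. Lucier. Bayesian algorithmic mechanism design. In *STOC*, 2010.

[11] S. M. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM J. Comput.*, 39(3), 2009.

[12] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*, 2015.

[13] Y. Liu, B. Van Roy, and K. Xu. Nonstationary bandit learning via predictive sampling. In *AISTATS*, 2023.

[14] M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.

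[15] S. Min and D. Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452, 2023.

[16] M. Simchowitz and A. Slivkins. Exploration and incentives in reinforcement learning. *Operations Research*, 2024.

[17] A. Slivkins and E. Upfal. Adapting to a stochastically changing environment: The dynamic multi-armed bandits problem. Technical Report CS-07-05, Brown University, 2007.

[18] A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. In *COLT*, 2008.

[19] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.

[20] Z. Wen, B. Kveton, and A. Ashkan. Efficient learning in large-scale combinatorial semi-bandits. In *ICML*, 2015.

## A Proofs from Section 3 (random walks)

**Proof of (8):** The claim is trivial if $y_j=1$, which includes $j=0$. Otherwise, condition on the walk and let $\bar X$ be its average over the rounds that $\tau$ names in $u_{j-1}$. By Hoeffding's inequality, except with probability $\eta/2$,

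$$|z_j-\bar X|=O\big(\sqrt{L/r_{j-1}}\big)=O\big(\sqrt{Lc\,2^{-j}}\big).$$

The walk is the image of an unrestricted walk under a 1-Lipschitz folding map, as in [17, Claim 2.4]. The named rounds and $t$ all lie in the subtree of $u_{j-1}$. By (2), Azuma's inequality and a union bound over at most $N$ rounds,

$$|X_t-\bar X|=O\big(\sqrt{Lc\,2^{-j}}\big),$$

except with probability $\eta/2$. Finally, $y_j\ge\sigma$ because $c\,2^{-j}\ge N\sigma^2$. □

**Proof of Lemma 3.5:** We can turn $\tau$ into the ideal timetable by at most $NL$ moves, each of which delays one bit from a round $s$ to the round $s+1$ of the same window. It suffices to show that one move changes $E[G]$ by at most $\sigma^2(1+4y\sqrt d)$. We may assume that $G$ depends on the moved bit, so $d\ge1$.

Let $H$ be the value of $G$ with that bit set to 1, minus its value with that bit set to 0. Then $|H|\le2y$, and $H$ is 2-Lipschitz in $X_t$. The move changes $E[G]$ by

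$$\tfrac12E[(X_{s+1}-X_s)H].$$

The event $X_s\in\{0,1\}$ has probability at most $2\sigma$, so it contributes at most $2y\sigma^2$ in absolute value.

Now condition on an interior value of $X_s$ and on the earlier bits. Let $h(x)$ be the conditional mean of $H$ given also $X_{s+1}=x$. The conditional contribution is

$$\tfrac\sigma4\big(h(X_s+\sigma)-h(X_s-\sigma)\big).$$

Run walks from $X_s+\sigma$ and $X_s-\sigma$ with the same attempted moves. They remain within $2\sigma$ of each other. So the means of corresponding later bits differ by at most $\sigma$, and they lie in $[1/4,3/4]$. Given both walks, the two laws of the relevant later bits have relative entropy at most $16d\sigma^2/3$. By Pinsker's inequality, their total variation distance is at most $2\sigma\sqrt d$. Therefore

$$|h(X_s+\sigma)-h(X_s-\sigma)|\le4\sigma+8y\sigma\sqrt d.$$

The total change is at most $\sigma^2(1+2y\sqrt d+2y)\le\sigma^2(1+4y\sqrt d)$. □
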